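\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1.}~}{\hfill$\square$\par\medskip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{What the randomness of an orthogonal additive filter is for: gradient bounds with the input dimension in place of the width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random orthogonal additive recurrent network mixes a nonlinear layer, weighted by $\rho/n$ on sequences of length $n$, with a fixed random rotation of the previous state. Its known gradient bounds are independent of $n$, but they never use the randomness of the rotation. At the unit-variance initialisation with which the model was proposed, they allow gradients of size $e^{2\rho\sqrt N}$ for $N$ neurons. This paper proves that the random filter removes the factor $\sqrt N$. With $d$ input channels and $n$ at least polynomial in $N$, all singular values of the input-output Jacobian lie within a factor $\exp(C\rho(\sqrt d+\log^2N))$ of $e^{-\rho}$. This holds with high probability, simultaneously for all initial states and all bounded input sequences, and for activations that include ReLU and tanh. With the identity as filter, a ReLU network does have gradients of size $e^{c\rho\sqrt N}$. For ReLU networks whose filter has random eigenvectors and a prescribed non-real spectrum, the exponent on long sequences is $\rho\sqrt{d+K}$ up to logarithmic factors, where $K\le N/\log^5N$ is the largest eigenvalue multiplicity. The main tool is a bound on the time average of an arbitrary measurable observable that holds along all orbits of the filter at once.
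\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{ecurrent} neural networks (RNNs) are trained by multiplying one Jacobian per time step, and such products tend to vanish or explode. The random orthogonal additive RNN (roaRNN) of Ceni \cite{ceni} deals with this by making each factor a small perturbation of a fixed orthogonal matrix, called the filter. On long sequences the singular values of the product then stay within a factor $e^{\rho\|W_h\|}$ of $e^{-\rho}$. Here $W_h$ is the recurrent matrix, $\rho$ is a hyperparameter, and the activation has slope at most one.

This guarantee says little about the networks actually trained in \cite{ceni}. Their weights are initialised with unit variance, without the customary factor $N^{-1/2}$, so that $\|W_h\|\approx2\sqrt N$. In the copying task, where $N=190$ and $\rho=3$, the permitted factor is about $e^{83}$. Yet these networks train quickly. The guarantee is also the same for every filter, although the identity is reported to perform worse than a random filter and to need a smaller learning rate.

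This suggests a question. \emph{Does the randomness of the filter itself protect the gradient against large weights, and if so, what takes the place of $\|W_h\|$?} The answer is that it does, even against an adversary who knows the network and chooses the initial state and the inputs. The width is replaced by the number of input channels plus the number of eigenvalues of the filter that crowd together.

\subsection{Related works}

The closest result is the singular value bound of \cite{ceni} just recalled. For the same state equation, Ceni and Gallicchio \cite{es2n} confine the spectrum of the one-step Jacobian to an annulus and bound the local Lyapunov exponent. Deep versions are studied in \cite{deepres}. Dubinin and Effenberger \cite{wcrnn} show that the Lyapunov exponents of a weakly coupled residual RNN are those of its residual matrix, up to an error of the order of the coupling. These estimates treat the nonlinear branch as a perturbation of given size, so they cannot detect cancellation between time steps. The identity filter corresponds to FastRNN \cite{fast}. Differences between identity and random orthogonal recurrences on specific memory tasks were analysed in \cite{henaff}.

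Mean-field and free probability methods describe the Jacobian spectrum along typical trajectories at infinite width. They have been applied to RNNs \cite{chen,clark}, to residual networks \cite{tarnowski}, and to orthogonal mixing of residual streams \cite{jpmhc}. They do not give worst-case bounds at finite width. Nor can they be assumed valid on long sequences: for linear Gaussian recurrences, Seleznova \cite{seleznova} proves that the infinite-width prediction fails after order $\sqrt N$ steps. The results below concern nonlinear networks with shared weights and put no upper limit on the sequence length.

The main lemma is in the spirit of von Neumann's quantum ergodic theorem \cite{glmtz} and its finite-time version \cite{ght}. There, a random eigenbasis makes a fixed quadratic observable behave typically along every orbit. Uniform bounds for quadratic observables also underlie the restricted isometry property of random circulant matrices \cite{kmr}. The gates of a ReLU network are discontinuous, so a bound for general observables is needed here. Its proof combines the large sieve \cite{montgomery}, the geometric Brascamp--Lieb inequality of Ball and Barthe \cite{barthe}, and the outlier removal idea of Dunagan and Vempala \cite{dv}. The passage from Gaussian to orthogonal matrices is the convexity argument of Marcus and Pisier \cite{mp}; see also \cite{tropp}.

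\subsection{Original contributions}

For a roaRNN at Gaussian initialisation, this paper provides:
\begin{itemize}
\item a bound on all singular values of the input-output Jacobian, uniform over states and inputs, whose exponent depends on the width only through logarithms when the filter is uniformly random and the sequence is long (Theorem~\ref{thm:upper} and Corollary~\ref{cor:haar});
\item a proof that with the identity filter the known bound is attained, up to a constant in the exponent (Theorem~\ref{thm:identity});
\item a lower bound showing that the dependence on the input dimension and on the eigenvalue multiplicity is sharp up to logarithmic factors (Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}).
\end{itemize}
It was asked in \cite{ceni} which features make an orthogonal matrix a good filter. The last item gives an answer as far as the conditioning of gradients at initialisation is concerned.

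\section{Dynamical isometry beyond the norm bound}

\subsection{Background}

A roaRNN with $N$ neurons and $d$ input channels, $1\le d\le N$, evolves by
\begin{equation}\label{eq:model}
x_{k+1}=\alpha\,\phi(\gamma Wx_k+b+Uu_{k+1})+(1-\alpha)Ox_k,\qquad k=0,\dots,n-1,
\end{equation}
where $\alpha=\rho/n\in(0,1)$. The length $n$ is $L-1$ in the notation of \cite{ceni}. The entries of $W\in\R^{N\times N}$, $b\in\R^N$ and $U\in\R^{N\times d}$ are independent standard Gaussians. The gain $\gamma>0$ equals $1$ for the initialisation of \cite{ceni}, and is of order $N^{-1/2}$ for the customary one. The inputs satisfy $\|u_k\|\le M$, where $M\ge1$, and are otherwise arbitrary. Norms are Euclidean or spectral.

The activation is assumed to be a primitive of a function of bounded variation,
\begin{equation}\label{eq:activation}
\phi'(h)=c_0+\int\ind[h>s]\,d\mu(s),
\end{equation}
with $\mu$ a finite signed measure. This covers ReLU (with $\phi'(0)=0$), leaky ReLU, tanh, the sigmoid and GELU. The letters $c,C$ denote positive constants that depend only on $\phi$ and may change from line to line. Throughout, $N$ exceeds such a constant.

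\begin{defn}
Let $A$ be a fixed $N\times N$ orthogonal matrix. A \emph{random filter with the spectrum of $A$} is $O=QAQ^T$, where $Q$ is Haar distributed on the orthogonal group and independent of $(W,b,U)$. Its \emph{crowding} $K_m$ is the largest number of eigenvalues of $A$, counted with multiplicity, in a closed arc of length $2\pi/m$. A \emph{Haar filter} is a Haar distributed $O$ independent of $(W,b,U)$.
\end{defn}

Conditionally on its spectrum, a Haar filter is a filter of the first kind. It can be generated by the QR procedure of \cite{ceni}, provided one starts from Gaussian entries and takes the triangular factor with positive diagonal.

\subsection{The distortion of the input-output Jacobian}

The input-output Jacobian (IOJ) of \eqref{eq:model} is
\begin{equation*}
J=\frac{\partial x_n}{\partial x_0}=\prod_{k=n-1}^{0}\bigl[(1-\alpha)O+\alpha\gamma D_kW\bigr],\qquad D_k=\diag\phi'(\gamma Wx_k+b+Uu_{k+1}).
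\end{equation*}
Without the nonlinear branch, all its singular values $\sigma_i(J)$ would equal $(1-\alpha)^n\approx e^{-\rho}$.

\begin{defn}
The \emph{distortion} of the network is
\begin{equation*}
\Lambda=\sup_{x_0\in\R^N}\ \sup_{\|u_1\|,\dots,\|u_n\|\le M}\ \max_i\ \Bigl|\log\frac{\sigma_i(J)}{(1-\alpha)^n}\Bigr|.
\end{equation*}
\end{defn}

The suprema are taken after the network has been drawn. In particular, the condition number of the IOJ never exceeds $e^{2\Lambda}$. The size of one step is measured by
\begin{equation*}
\lambda=\alpha\,(1+\gamma M\sqrt N).
\end{equation*}
When $\lambda\le c$, the triangle inequality argument of \cite{ceni} gives, with high probability and for every filter,
\begin{equation}\label{eq:normbound}
\Lambda\le C\rho\gamma\sqrt N .
\end{equation}

\subsection{The bound for random filters}

The following theorem and its corollary are proved in Appendices~\ref{app:orbits} and~\ref{app:upper}.

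\begin{thm}\label{thm:upper}
Let $O$ be a random filter with the spectrum of $A$. Fix an integer $m\ge1$ with $K_m\le N/\log^5N$, and fix $\eta\in[N^{-1},c]$. With probability at least $1-N^{-5}$,
\begin{equation}\label{eq:main}
\Lambda\le C\rho\gamma\Bigl(\sqrt d+\sqrt{K_m}\,\log^{3/2}N+\eta^{2/3}\sqrt N\log N\Bigr)
\end{equation}
simultaneously for all $n\ge m$ and all $\rho,\gamma,M$ such that $\lambda m\le\eta$.
\end{thm}

\begin{cor}\label{cor:haar}
For a Haar filter, each of the following holds with probability at least $1-2N^{-5}$.
\begin{itemize}
\item[(i)] Whenever $n\ge N$ and $\lambda\le N^{-7/4}$,
\begin{equation*}
\Lambda\le C\rho\gamma\bigl(\sqrt d+\log^2N\bigr).
\end{equation*}
\item[(ii)] Whenever $n\ge\log^7N$ and $\lambda\le\log^{-8}N$,
\begin{equation*}
\Lambda\le C\rho\gamma\bigl(\sqrt d+\sqrt N\log^{-1/3}N\bigr).
\end{equation*}
\end{itemize}
\end{cor}

\begin{remark}
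Fix $\rho$ and $M$. For unit-variance weights, part (i) applies once $n\ge2\rho MN^{9/4}$. With one or two input channels it lowers the exponent from $\sqrt N$ to $\log^2N$. For the customary gain $\gamma=g/\sqrt N$ with $g$ fixed, part (ii) gives $\Lambda\to0$ in probability as soon as $d=o(N)$ and $n\ge\log^9N$. The IOJ is then asymptotically a multiple of an isometry, for all states and inputs at once.
\end{remark}

\begin{remark}\label{rem:robust}
On the same event, \eqref{eq:main} holds for the partial Jacobians $\partial x_n/\partial x_k$, normalised by $(1-\alpha)^{n-k}$. It also survives arbitrary changes of the parameters with $\|\Delta W\|+\|\Delta b\|+M\|\Delta U\|\le\eta\sqrt N$. Some restriction on how the weights depend on the filter is necessary, since a linear network with $W=\sqrt N\,O$ attains \eqref{eq:normbound}.
\end{remark}

\textbf{Idea of the proof.} In one step, the logarithm of the normalised length of a tangent vector with direction $v$ changes by about $\alpha\gamma\langle Ov,D_kWv\rangle$. The inner product can be of order $\sqrt N$. For a typical direction and state, however, the best choice of input only makes it of order $\sqrt d$. Over a window of $m\le\eta/\lambda$ steps, the tangent vector and the state stay close to orbits of $O$. It therefore suffices to show that \emph{no} orbit spends much time in atypical configurations. A direct union bound over orbits loses the whole gain. The way around this is that an orbit spread over many eigenvectors averages well, whereas the orbits concentrated on a few eigenvectors are few.

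\section{Which filters preserve the gradient}

\subsection{The identity filter}

With the identity, the norm bound has the correct order. The proof is in Appendix~\ref{app:identity}.

\begin{thm}\label{thm:identity}
Let $\phi$ be ReLU, let $O=I$, and fix $\gamma>0$. With probability at least $1-e^{-cN}$, for every $n$ and every $\alpha\in(0,1)$ there is an initial state from which, with zero input,
\begin{equation*}
\|J\|\ge\bigl(1-\alpha+\tfrac12\alpha\gamma\sqrt N\bigr)^n .
\end{equation*}
In particular, $\Lambda\ge\rho\gamma\sqrt N/4$ whenever $\lambda\le1$.
\end{thm}

Hence, for bounded $d$ and long sequences, the same unit-variance weights give a worst-case gradient of size $\exp(\Theta(\rho\sqrt N))$ with the identity and $\exp(O(\rho\log^2N))$ with a Haar filter.

\subsection{Input dimension and eigenvalue multiplicity}

Neither of the first two terms of \eqref{eq:main} can be dropped. The proof, in Appendix~\ref{app:lower}, uses only constant inputs.

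\begin{thm}\label{thm:lower}
Let $\phi$ be ReLU and let $O$ be a random filter with the spectrum of $A$. Assume that $1$ is not an eigenvalue of $A$, and that some non-real eigenvalue has multiplicity $K\le cN$. With probability at least $1-C/(d+K)$, for all $\rho,\gamma,M$,
\begin{equation*}
\liminf_{n\to\infty}\Lambda\ge c\rho\gamma\sqrt{d+K}.
\end{equation*}
\end{thm}

For large $m$, the crowding $K_m$ equals the largest multiplicity. Combining Theorem~\ref{thm:lower} with Theorem~\ref{thm:upper} for such an $m$ and $\eta=N^{-3/4}$ gives the following.

\begin{cor}\label{cor:sharp}
Let $\phi$ be ReLU. Assume that $A$ has no real eigenvalue and that its largest multiplicity is $K\le N/\log^5N$. With probability at least $1-C/(d+K)$,
\begin{equation*}
c\sqrt{d+K}\le\liminf_{n\to\infty}\frac{\Lambda}{\rho\gamma}\le\limsup_{n\to\infty}\frac{\Lambda}{\rho\gamma}\le C\bigl(\sqrt d+\sqrt K\log^{3/2}N\bigr).
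\end{equation*}
\end{cor}

\begin{remark}
A Haar filter has simple spectrum almost surely, and $1$ is not an eigenvalue with probability $1/2$. Conditionally on the latter event, both theorems apply with $K=1$. For $d\ge\log^3N$, the distortion on long sequences is then of order exactly $\rho\gamma\sqrt d$.
\end{remark}

\begin{remark}
The advantage of random filters is attributed in \cite{ceni,es2n} to their eigenvalues being spread around the unit circle. For the distortion as $n\to\infty$, what matters is that the eigenvalues are distinct, and they may all lie in an arbitrarily short arc. Spreading enters Theorem~\ref{thm:upper} through the length required. One always has $K_m\ge N/m$, and an evenly spread spectrum comes closest to equality.
\end{remark}

\section{Conclusion}

Orthogonality and randomness play separate roles in a roaRNN. Orthogonality, together with the scaling $\alpha=\rho/n$, removes the sequence length from the gradient bounds. Randomness removes the width, up to logarithms, and leaves the number of input channels.

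These results concern the initialisation and a neighbourhood of it, and they do not describe the whole course of training. The constants have not been optimised, so the bounds are not numerical certificates at the widths used in \cite{ceni}. The length $N^{9/4}$ in Corollary~\ref{cor:haar}(i) and the powers of $\log N$ are not claimed to be optimal. It remains open whether the full gain is already present when $n$ is proportional to $N$.

\appendices

\section{Time averages along all orbits}\label{app:orbits}

Since $Q$ is Haar distributed, we may assume that $A$ is block diagonal with blocks of size one or two. The word \emph{block} will also denote the corresponding set of coordinates, and $\Pi_a$ is the coordinate projection onto block $a$.

Let $\Gamma$ be the set of $N\times3$ matrices with entries in $N^{-3}\mathbb Z$ and columns of norm at most one. For $Z\in\Gamma$ and a set $S$ of blocks, put $Z_S=\sum_{a\in S}\Pi_aZ$, and let $P_S$ be the orthogonal projection onto the column space of $Z_S$.

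Two classical inequalities are used.

\textbf{Large sieve} \cite{montgomery}. If the points $\zeta_j$ of the unit circle have mutual angular distances at least $2\pi/m$, then for all complex $z_j$,
\begin{equation}\label{eq:sieve}
\sum_{k=0}^{m-1}\Bigl|\sum_jz_j\zeta_j^k\Bigr|^2\le2m\sum_j|z_j|^2 .
\end{equation}

\textbf{Geometric Brascamp--Lieb inequality} \cite{barthe}. Let $g$ be a standard Gaussian vector. Let $P_k$ be orthogonal projections and $t_k>0$, with $\sum_kt_kP_k\preceq I$. Then for measurable $f_k\ge0$,
\begin{equation}\label{eq:BL}
\E\prod_kf_k(P_kg)^{t_k}\le\prod_k\bigl(\E f_k(P_kg)\bigr)^{t_k}.
\end{equation}
The usual hypothesis is $\sum_kt_kP_k=I$. One reduces to it by adding rank-one projections with $f_k=1$.

\begin{lem}\label{lem:sieve}
For every orthogonal projection $P$ of $\R^N$,
\begin{equation*}
\Bigl\|\frac1m\sum_{k=0}^{m-1}A^kPA^{-k}\Bigr\|\le4K_m\max_a\tr(\Pi_aP).
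\end{equation*}
\end{lem}
\begin{pf}
Choose a complex orthonormal eigenbasis $q_j$ of $A$, each vector supported in one block, with eigenvalues $\zeta_j$. Each $\zeta_j$ has fewer than $2K_m$ others within angular distance $2\pi/m$. Greedy colouring splits the eigenvalues into at most $2K_m$ classes to which \eqref{eq:sieve} applies. By Cauchy--Schwarz over the classes,
\begin{equation*}
\frac1m\sum_{k<m}\langle x,A^ky\rangle^2\le4K_m\sum_j|q_j^*x|^2|q_j^*y|^2\qquad(x,y\in\R^N).
\end{equation*}
Sum over $y$ in an orthonormal basis of the range of $P$, and use $q_j^*Pq_j\le\tr(\Pi_aP)$ for the block $a$ supporting $q_j$.
\end{pf}

\begin{lem}\label{lem:flat}
Let $Z\in\Gamma$ and let $S$ be a set of $s\ge1$ blocks. There is $S'\subseteq S$ with $|S'|\ge s/2$ such that $\tr(\Pi_aP_{S'})\le C\log N/s$ for every block $a$.
\end{lem}
\begin{pf}
Put $\tau=36\log(3N^6)/s$. Start from $S'=S$, and as long as some block satisfies $\tr(\Pi_aP_{S'})>\tau$, delete it from $S'$. If $s<12$, then $\tau>2$ and nothing is deleted. So assume $s\ge12$.

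The $3\times3$ matrix $\Sigma=N^6Z_{S'}^TZ_{S'}$ is positive semidefinite and has integer entries. The product $\pi(\Sigma)$ of its nonzero eigenvalues is, up to sign, a coefficient of its characteristic polynomial. Hence $1\le\pi(\Sigma)\le(3N^6)^3$.

Work on the range of $\Sigma$. Deleting $a$ replaces $\Sigma$ by $\Sigma^{1/2}(I-X)\Sigma^{1/2}$, where
\begin{equation*}
X=N^6\Sigma^{-1/2}Z^T\Pi_aZ\,\Sigma^{-1/2},\qquad0\preceq X\preceq I,\qquad\tr X=\tr(\Pi_aP_{S'})>\tau .
\end{equation*}
Either the rank drops, or $\pi(\Sigma)$ is multiplied by $\det(I-X)\le e^{-\tau}$. The rank drops at most three times. At each positive rank there are at most $3\log(3N^6)/\tau$ other deletions. The total is at most $3+s/4\le s/2$.
\end{pf}

The next lemma is the main tool. It requires no continuity of the observable.

\begin{lem}\label{lem:orbits}
Let $\mathbf G$ be a standard Gaussian matrix with $N$ columns, and let $\Theta$ be an independent random vector. Let $T_\Sigma\ge0$ be measurable functions, indexed by $3\times3$ matrices $\Sigma$, such that
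\begin{equation*}
\E\exp T_{Z^TZ}(\mathbf GZ,\Theta)\le7\qquad\text{for each }Z\in\Gamma .
\end{equation*}
Then, for any fixed $m$, with probability at least $1-N^{-20}$,
\begin{equation*}
\max_{Z\in\Gamma}\ \frac1m\sum_{k=0}^{m-1}T_{Z^TZ}(\mathbf GA^kZ,\Theta)\le CK_m\log^3N .
\end{equation*}
\end{lem}
\begin{pf}
\textbf{Decomposition.} Fix $Z$. Apply Lemma~\ref{lem:flat} to the set of all blocks, then to the blocks it leaves out, and so on. In reverse order, this gives a deterministic chain $\emptyset=S_0\subset S_1\subset\dots\subset S_p$, where $S_p$ contains all blocks and $p\le1+\log_2N$, such that
\begin{equation}\label{eq:flat}
\max_a\tr\bigl(\Pi_aP_{S_j\setminus S_{j-1}}\bigr)\le C\log N/|S_j| .
\end{equation}
Let $\mathcal F_j$ be generated by $\Theta$ and the columns of $\mathbf G$ in $S_j$. Define
\begin{equation*}
L_{j,k}=\log\E\bigl[\exp T_{Z^TZ}(\mathbf GA^kZ,\Theta)\mid\mathcal F_j\bigr],\qquad\Delta_j=\frac1m\sum_{k<m}(L_{j,k}-L_{j-1,k}).
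\end{equation*}
These are almost surely finite, because $\mathbf GA^kZ$ has the law of $\mathbf GZ$. The variable $L_0=L_{0,k}$ depends only on $\Theta$ and $Z^TZ$. The time average to be bounded equals $L_0+\sum_j\Delta_j$.

Since $A$ preserves each block, $\mathbf GA^k(Z-Z_{S_j})$ is independent of $\mathcal F_j$. Its rows are independent centred Gaussians with covariance $Z^TZ-Z_{S_j}^TZ_{S_j}$. Thus $L_{j,k}$ is a function of $(\mathbf GA^kZ_{S_j},\Theta)$, and this function is determined by $Z^TZ$ and $Z_{S_j}$. In particular, the random variable $\Delta_j$ depends on $(Z,j)$ only through
\begin{equation}\label{eq:data}
\bigl(S_j,\ S_{j-1},\ Z_{S_j},\ Z^TZ\bigr).
\end{equation}

\textbf{One increment.} Let $s=|S_j|$ and $P_k=A^kP_{S_j\setminus S_{j-1}}A^{-k}$. By \eqref{eq:flat} and Lemma~\ref{lem:sieve},
\begin{equation*}
\sum_{k<m}\frac{1}{m\theta}P_k\preceq I\qquad\text{for }\theta=CK_m\log N/s .
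\end{equation*}
The matrices $\mathbf GP_k$ are jointly independent of $\mathcal F_{j-1}$. Given $\mathcal F_{j-1}$, the variable $\exp(L_{j,k}-L_{j-1,k})$ is a function of $\mathbf GP_k$ with mean one. Apply \eqref{eq:BL} conditionally, in the space of matrices, to the projections $\mathbf G\mapsto\mathbf GP_k$ with $t_k=1/(m\theta)$. This gives $\E e^{\Delta_j/\theta}\le1$, and therefore
\begin{equation}\label{eq:increment}
\Pr(\Delta_j>\theta t)\le e^{-t}.
\end{equation}

\textbf{Union bound.} For given $s$, the data \eqref{eq:data} take at most
\begin{equation*}
N^s\,2^s\,(3N^3)^{6s}\,(3N^6)^9\le N^{C's}
\end{equation*}
values. Take $t=(C'+22)s\log N$ in \eqref{eq:increment}, so that $s$ cancels in $\theta t$. Outside an event of probability $\sum_{s\ge1}N^{-22s}$, we get $\Delta_j\le CK_m\log^2N$ for all $Z$ and $j$.

Finally, $\E e^{L_0}\le7$, and $Z^TZ$ takes at most $(3N^6)^9$ values. So $L_0\le C\log N$ for all $Z$ outside an event of probability $N^{-22}$. Adding the at most $1+\log_2N$ increments completes the proof.
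\end{pf}

\section{Upper bound on the distortion}\label{app:upper}

Standard facts on Gaussian concentration, norms of Gaussian matrices and nets are used here and below in the form given in \cite{vershynin}.

Fix $\delta\in(0,1]$. For $Z=(w,v,y)\in\Gamma$ and $\omega,\xi,h\in\R^N$, define
\begin{equation}\label{eq:F}
F_Z(\omega,\xi,h)=\frac1{\sqrt N}\sup\Bigl|\sum_{i=1}^N\omega_i\xi_i\,\ind\bigl[h_i+\beta b_i+(Uu)_i+e_i>s\bigr]\Bigr| .
\end{equation}
The supremum is over all $u\in\R^d$ and $s\in\R$, all $\beta\in\R$ with $\beta^2+\|y\|^2\ge1/4$, and all $e\in\R^N$ with $\|e\|^2\le\delta^3N$. The function $F_Z$ depends on $Z$ only through $\|y\|$, and it is a seminorm in $\omega$.

\begin{lem}\label{lem:tail}
Let $H,G$ be standard Gaussian $N\times N$ matrices, with $H,G,b,U$ independent. For each $Z\in\Gamma$ and $t\ge0$, with probability at least $1-6e^{-t}$,
\begin{equation*}
F_Z(Hw,Gv,Gy)\le\Psi(t):=C\Bigl(\sqrt d+\delta\sqrt N\log N+\sqrt t+\frac{t\log N}{\sqrt N}\Bigr).
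\end{equation*}
\end{lem}
\begin{pf}
Write $(\omega,\xi,h)=(Hw,Gv,Gy)$, and let $U_i$ be the $i$-th row of $U$. The tuples $(\omega_i,\xi_i,h_i,b_i,U_i)$ are i.i.d., and $\omega_i$ is independent of the other entries.

\textbf{Clipping.} Let $\tilde\omega,\tilde\xi$ be obtained by clipping each coordinate to $[-\ell,\ell]$, where $\ell^2=2\log N$. Put $z_i=\tilde\omega_i\tilde\xi_i/\sqrt N$. A standard Gaussian $g$ satisfies $\E(|g|-\ell)_+^2\le e^{-\ell^2/2}=1/N$. By Gaussian concentration, outside an event of probability $4e^{-t}$, both $\|\omega-\tilde\omega\|$ and $\|\xi-\tilde\xi\|$ are at most $1+\sqrt{2t}$, and both $\|\omega\|$ and $\|\xi\|$ are at most $\sqrt N+\sqrt{2t}$. Cauchy--Schwarz then gives
\begin{equation}\label{eq:clip}
\sum_i\bigl|\omega_i\xi_i/\sqrt N-z_i\bigr|\le C\bigl(1+\sqrt t+t/\sqrt N\bigr).
\end{equation}

\textbf{Unperturbed gates.} Let $\mathcal H$ range over the open half-spaces of $\R^{d+2}$, a class of VC dimension $d+3$. Let $f_i(\mathcal H)$ be either $z_i$ or $|z_i|$, multiplied by $\ind[(h_i,b_i,U_i)\in\mathcal H]$. In either case put
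\begin{equation*}
X=\sup_{\mathcal H}\Bigl|\sum_i\bigl(f_i(\mathcal H)-\E f_i(\mathcal H)\bigr)\Bigr| .
\end{equation*}
We have $N\E z_1^2\le1$ and $\|z_1\|_\infty\le2\log N/\sqrt N$. The maximal inequality for VC classes with an envelope \cite[Theorems 2.6.4 and 2.14.1]{vw} gives $\E X\le C(dN\E z_1^2)^{1/2}$. Talagrand's inequality \cite{bousquet} gives $X\le2\E X+C(tN\E z_1^2)^{1/2}+Ct\|z_1\|_\infty$ with probability at least $1-e^{-t}$. So, outside an event of probability $2e^{-t}$, both choices of $f_i$ satisfy
\begin{equation}\label{eq:vc}
X\le C\bigl(\sqrt d+\sqrt t+t\log N/\sqrt N\bigr).
\end{equation}
Put $g_i=h_i+\beta b_i+(Uu)_i-s$. By the symmetry of $\omega_i$, the sum $\sum_iz_i\ind[g_i>0]$ has mean zero. Its absolute value is therefore bounded by \eqref{eq:vc}, uniformly in $(\beta,u,s)$.

\textbf{Perturbed gates.} We have
\begin{equation*}
\bigl|\ind[g_i+e_i>0]-\ind[g_i>0]\bigr|\le\ind[-\delta<g_i\le\delta]+\ind[|e_i|>\delta].
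\end{equation*}
At most $\delta N$ indices have $|e_i|>\delta$, and the sum of $|z_i|$ over them is at most $2\delta\sqrt N\log N$. Next, $g_i$ is Gaussian with variance at least $1/4$, so $\sum_i|z_i|\ind[-\delta<g_i\le\delta]$ has mean at most $C\delta\sqrt N\log N$. A slab is a difference of two half-spaces, so this sum exceeds its mean by at most twice the bound \eqref{eq:vc}. Adding these estimates to \eqref{eq:clip} proves the lemma.
\end{pf}

For an $N\times N$ matrix $X$, define the seminorm
\begin{equation*}
\Phi(X)=\max_{Z=(w,v,y)\in\Gamma}\ \frac1m\sum_{k<m}F_Z(XA^kw,\,GA^kv,\,GA^ky).
\end{equation*}

\begin{lem}\label{lem:haar}
Let $Q$ be Haar distributed and $G$ standard Gaussian, with $Q,G,b,U$ independent. If $K_m\le N/\log^5N$, then with probability at least $1-N^{-9}$,
\begin{equation*}
\Phi(\sqrt NQ)\le C\kappa,\qquad\kappa:=\sqrt d+\sqrt{K_m}\log^{3/2}N+\delta\sqrt N\log N .
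\end{equation*}
\end{lem}
\begin{pf}
We first bound $\Phi(H)$ for an independent standard Gaussian $H$. Let $\mathbf G$ be $H$ stacked above $G$, let $\Theta=(b,U)$, and put
\begin{equation*}
T=\tfrac12\inf\{t\ge0:F_Z\le\Psi(t)\}.
\end{equation*}
This is a function of $\mathbf GZ$, $\Theta$ and $Z^TZ$. Lemma~\ref{lem:tail} gives $\Pr(T>t)\le6e^{-2t}$, so $\E e^T\le7$. Moreover $F_Z\le\Psi(2T)$, and $\Psi$ is increasing and concave. By Jensen's inequality and Lemma~\ref{lem:orbits}, with probability at least $1-N^{-20}$,
\begin{equation*}
\Phi(H)\le\Psi(CK_m\log^3N)\le C'\kappa .
\end{equation*}
The last step uses $K_m\le N/\log^5N$. We always have $\Phi(H)\le\|H\|\|G\|/\sqrt N$, so $\E\Phi(H)^2\le CN$. Cauchy--Schwarz yields
\begin{equation}\label{eq:excess}
\E\bigl(\Phi(H)-C'\kappa\bigr)_+\le CN^{-19/2}.
\end{equation}

Now couple $H$ and $Q$ by the polar decomposition $H=Q|H|$, whose two factors are independent. By orthogonal invariance, $\E|H|=c_N\sqrt N\,I$ for some scalar $c_N$. H\"older's inequality, with $\E\tr|H|^2=N^2$ and $\E\tr|H|^4\le3N^3$, gives $c_N\ge3^{-1/2}$. Since $\Phi$ is a seminorm,
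\begin{equation*}
\Phi(\sqrt NQ)\le\sqrt3\,\E\bigl[\Phi(H)\mid Q,G,b,U\bigr].
\end{equation*}
By \eqref{eq:excess} and Markov's inequality, the right side exceeds $\sqrt3(C'\kappa+1)$ with probability at most $N^{-9}$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:upper}]
The matrix $G=WQ$ is standard Gaussian and independent of $(Q,b,U)$. Put $\delta=(C_1\eta)^{2/3}$, where $C_1$ is the constant in \eqref{eq:error} below. Work on the event where the conclusion of Lemma~\ref{lem:haar} holds and $\|W\|,\|U\|,\|b\|\le3\sqrt N$. It has probability at least $1-N^{-5}$, and it does not involve $n,\rho,\gamma,M$. The rest of the argument is deterministic.

Consider a window of $m'\le m$ consecutive steps of any trajectory, and relabel its first state as $x_0$.

\textbf{The state follows an orbit.} Put $r_k=(1-\alpha)^k\max(1,\gamma\|x_0\|)$ and $y_k=\gamma x_k/r_k$. Then $\|y_0\|\le1$, and $r_k\ge1/2$ because $\alpha m\le\eta$. Equation \eqref{eq:model} becomes
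\begin{equation*}
y_{k+1}=Oy_k+\frac{\alpha\gamma}{r_{k+1}}\,\phi(r_kWy_k+b+Uu_{k+1}).
\end{equation*}
Since $\|\phi(h)\|\le C(\sqrt N+\|h\|)$, the last term has norm at most $C\lambda(1+\|y_k\|)$. As $\lambda m\le\eta$, it follows that $\|y_k-O^ky_0\|\le C\eta$ throughout the window.

\textbf{The tangent vector follows an orbit.} Let $\|v_0\|=1$, and put
\begin{equation*}
v_{k+1}=Ov_k+\tilde\alpha D_kWv_k,\qquad\tilde\alpha=\frac{\alpha\gamma}{1-\alpha}\le2\alpha\gamma .
\end{equation*}
This is the tangent dynamics divided by $(1-\alpha)^k$. Since $\tilde\alpha m\sqrt N\le2\eta$, we have $\|v_k-O^kv_0\|\le C\eta\le1/2$.

\textbf{Rounding.} Round the entries of $Q^T(Ov_0,v_0,y_0)$ towards zero to get $Z=(w,v,y)\in\Gamma$. Each column moves by at most $N^{-5/2}\le\eta$. Using $O^k=QA^kQ^T$, we obtain
\begin{equation}\label{eq:error}
Wy_k=GA^ky+e^{(k)},\qquad\|e^{(k)}\|\le C_1\eta\sqrt N=\delta^{3/2}\sqrt N,
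\end{equation}
and likewise
\begin{equation*}
\bigl|\langle Ov_k,D_kWv_k\rangle-\langle QA^kw,D_kGA^kv\rangle\bigr|\le C\eta\sqrt N .
\end{equation*}
The $i$-th preactivation at step $k$ exceeds $s$ exactly when
\begin{equation*}
(GA^ky)_i+b_i/r_k+(Uu_{k+1})_i/r_k+e^{(k)}_i>s/r_k .
\end{equation*}
Either $r_0=1$, so that $1/r_k\ge1$, or $\|y_0\|=1$, so that $\|y\|\ge1/2$. In both cases this pattern of gates is admissible in \eqref{eq:F}. The constant pattern is also admissible, by taking $s$ very negative. Integrating over $s$ in \eqref{eq:activation} gives
\begin{equation*}
|\langle QA^kw,D_kGA^kv\rangle|\le CF_Z(\sqrt NQA^kw,\,GA^kv,\,GA^ky).
\end{equation*}

\textbf{Summation.} We have
\begin{equation*}
\|v_{k+1}\|^2-\|v_k\|^2=2\tilde\alpha\langle Ov_k,D_kWv_k\rangle+\tilde\alpha^2\|D_kWv_k\|^2,
\end{equation*}
and the last term is at most $C\tilde\alpha\eta\sqrt N$. Since $F_Z\ge0$ and $\|v_{m'}\|\ge1/2$,
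\begin{equation*}
\bigl|\log\|v_{m'}\|\bigr|\le C\bigl|\|v_{m'}\|^2-1\bigr|\le C\tilde\alpha m\bigl(\Phi(\sqrt NQ)+\eta\sqrt N\bigr)\le C\tilde\alpha m\kappa .
\end{equation*}
This holds for every window and every unit vector. The whole trajectory consists of $\lceil n/m\rceil\le2n/m$ windows, so $\Lambda\le C\tilde\alpha n\kappa\le C\rho\gamma\kappa$. This is \eqref{eq:main}.

For Remark~\ref{rem:robust}, note that a partial Jacobian uses no more windows. The permitted changes of $W,b,U$ keep their norms below $4\sqrt N$ and add at most $C\eta\sqrt N$ to each of the two errors in the rounding step. They are covered by enlarging the constants.
\end{pf}

\begin{pf}[Proof of Corollary~\ref{cor:haar}]
On each component of the orthogonal group, the eigenangles in $(0,\pi)$ form a determinantal process with intensity at most $CN$. Their number in an interval is distributed as a sum of independent Bernoulli variables \cite[Chapters 3--4]{meckes}. Almost surely there are at most two real eigenvalues. For $m\le N$, Chernoff's inequality and a union bound over $m$ arcs give
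\begin{equation*}
K_m\le C(N/m+\log N)
\end{equation*}
with probability at least $1-N^{-5}$. Condition on the spectrum and apply Theorem~\ref{thm:upper}. For (i), take $m=N$ and $\eta=N^{-3/4}$. For (ii), take $m=\lceil\log^6N\rceil$ and $\eta=2\log^{-2}N$.
\end{pf}

\section{A lower bound for the identity filter}\label{app:identity}

The plan is to find a trajectory with constant gates, and to show that the submatrix of $W$ selected by these gates is typical.

For $S\subseteq\{1,\dots,N\}$, let $W_S$ be the corresponding principal submatrix. A \emph{candidate} for $S$ is a pair $(x,b')$, with $x$ supported on $S$, of one of two kinds:
\begin{itemize}
\item $b'=b$ and $x_S=(I-\gamma W_S)^{-1}b_S$;
\item $b'=0$ and $x_S$ is a real unit eigenvector of $W_S$.
\end{itemize}
Almost surely the inverse exists and $W_S$ has simple spectrum, so there are at most $2N+1$ candidates. The candidates do not depend on the rows of $(W,b)$ outside $S$. Hence, almost surely, $(\gamma Wx+b')_i\ne0$ for every candidate and every $i\notin S$.

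Call $S$ \emph{realised} if some candidate has $x_i>0$ on $S$ and $(\gamma Wx+b')_i<0$ off $S$. Call $S$ \emph{unstable} if $W_S$ has an eigenvalue with real part at least $\sqrt N/2$.

\begin{lem}\label{lem:realised}
With probability at least $1-e^{-cN}$, every realised set is unstable.
\end{lem}
\begin{pf}
We average over signs, in the manner of Wendel \cite{wendel}. For a diagonal sign matrix $E$, the map $(W,b)\mapsto(EWE,Eb)$ preserves the law of the parameters and the spectrum of $W_S$. It sends a candidate $(x,b')$ to $(Ex,Eb')$, and $\gamma Wx+b'$ to $E(\gamma Wx+b')$. Each candidate has the required signs for at most one $E$. Therefore
\begin{equation*}
\Pr(S\text{ is realised and not unstable})\le(2N+1)\,2^{-N}\Pr(S\text{ is not unstable}).
\end{equation*}

The empirical spectral measure of an $s\times s$ real Gaussian matrix, scaled by $s^{-1/2}$, satisfies a large deviation principle at speed $s^2$. Its rate function is good and vanishes only at the uniform law on the unit disc \cite{baz}. So the probability that all eigenvalues of the unscaled matrix have real part at most $0.9\sqrt s$ is at most $e^{-cs^2}$ for large $s$. Thus a set with $|S|\ge N/3$ fails to be unstable with probability at most $e^{-cN^2}$. The smaller sets form a fraction at most $e^{-cN}$ of all sets. Summing over $S$ proves the lemma.
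\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:identity}]
Let $f(x)=\phi(\gamma Wx+b)$. By Schaefer's fixed point theorem, either $f$ has a fixed point, or the set of solutions of $x=tf(x)$ with $t\in[0,1]$ is unbounded.

In the first case, let $S$ be the support of a fixed point $x$. Then $(x,b)$ is a candidate that realises $S$. With zero input, $x$ is an equilibrium of \eqref{eq:model}, and its active neurons are those in $S$.

In the second case, normalising and passing to a limit gives a unit vector $x$ and $t\in(0,1]$ with $x=t\phi(\gamma Wx)$. Then $(x,0)$ is a candidate that realises the support $S$ of $x$. Start the network from $Rx$ with zero input. By induction, $x_k/R\to(1-\alpha+\alpha/t)^kx$ as $R\to\infty$. No coordinate of $Wx$ vanishes, so for large $R$ the active neurons are those in $S$ during all $n$ steps.

In both cases $J=((1-\alpha)I+\alpha\gamma DW)^n$, where $D$ is the coordinate projection onto $S$. Every eigenvalue of $W_S$ is an eigenvalue of $DW$. Lemma~\ref{lem:realised} gives the claimed lower bound on the spectral radius of $J$, and hence on its norm. The last assertion follows from $\log(1+z)\ge z/2$ on $[0,1]$.
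\end{pf}

\section{A lower bound for random filters}\label{app:lower}

Let $\zeta$ be the non-real eigenvalue of multiplicity $K$. Put $V=QV_0$, where the columns of $V_0\in\mathbb C^{N\times K}$ are an orthonormal basis of the corresponding eigenspace of $A$. Since $\zeta^2\ne1$, we have $V^TV=0$. Given $Q$, the matrix $Y=\bar\zeta WV$ therefore has i.i.d.\ standard complex Gaussian entries. Define
\begin{equation*}
D(u)=\diag\ind[b+Uu>0],\qquad B(u)=V^*D(u)Y .
\end{equation*}

\begin{lem}\label{lem:perturbation}
Let $\|u\|\le1$, and assume that no coordinate of $b+Uu$ vanishes. Then every eigenvalue $\nu$ of $B(u)$ satisfies $\liminf_{n\to\infty}\Lambda\ge\rho\gamma|\re\nu|$.
\end{lem}
\begin{pf}
Since $I-O$ is invertible, the map
\begin{equation*}
x\mapsto\alpha\bigl(I-(1-\alpha)O\bigr)^{-1}\phi(\gamma Wx+b+Uu)
\end{equation*}
is a contraction for small $\alpha$, and its fixed point tends to zero with $\alpha$. This point is an equilibrium of \eqref{eq:model} under the constant input $u$, and for large $n$ its gates are $D(u)$. At this equilibrium,
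\begin{equation*}
J=(1-\alpha)^n\bigl(O+\tilde\alpha D(u)W\bigr)^n,\qquad\tilde\alpha=\alpha\gamma/(1-\alpha).
\end{equation*}
By first-order perturbation of a semisimple eigenvalue \cite[Section II.2.3]{kato}, $O+\tilde\alpha D(u)W$ has an eigenvalue $\zeta(1+\tilde\alpha\nu)+o(\tilde\alpha)$. The modulus of its $n$-th power tends to $e^{\rho\gamma\re\nu}$. The lemma follows because the moduli of the eigenvalues of $J$ lie between its extreme singular values.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:lower}]
We may assume that $d+K$ exceeds a constant. We choose $u$ independently of $b$, so that Lemma~\ref{lem:perturbation} applies almost surely. It then suffices to find an eigenvalue of $B=B(u)$ with $|\re\nu|\ge c\sqrt{d+K}$. Let $C_0\ge1$ be a constant, fixed in the second case.

\textbf{Case $d\le C_0K$.} Take $u=0$. Given $(Q,b)$, the matrix $B$ has the law of $\Sigma^{1/2}Y'$, where $\Sigma=V^*D(0)V\preceq I$ and $Y'$ is a $K\times K$ standard complex Gaussian matrix.

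The real and imaginary parts of the columns of $V$ span a uniformly random subspace of dimension $2K$. Outside an event of probability $e^{-cN}$, the independent projection $D(0)$ has rank at least $0.45N$. Concentration on the sphere and a net of size $9^{2K}$ then give $\Sigma\succeq I/4$ with probability at least $1-e^{-cN}$, provided $K/N$ is small enough.

The variable $|\det Y'|^2$ is distributed as a product of independent Gamma variables with shapes $1,\dots,K$. Its logarithm has mean at least $K\log K-CK$ and variance at most $CK$. By Chebyshev's inequality and the arithmetic-geometric mean inequality, with probability at least $1-C/K$ the eigenvalues $\nu_j$ of $B$ satisfy
\begin{equation*}
\sum_j|\nu_j|^2\ge K|\det B|^{2/K}\ge cK^2 .
\end{equation*}
Wick's formula gives $\E|\tr B^2|^2=2\E(\tr\Sigma)^2\le2K^2$. So $|\tr B^2|\le K^{3/2}$ with probability at least $1-2/K$. Since
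\begin{equation*}
2\sum_j(\re\nu_j)^2=\sum_j|\nu_j|^2+\re\tr B^2,
\end{equation*}
some eigenvalue has $|\re\nu_j|\ge c\sqrt K$.

\textbf{Case $d>C_0K$.} Let $q$ be the first column of $V$. Write $\re(\bar q_iY_{i1})=|q_i|\xi_i/\sqrt2$, where the $\xi_i$ are i.i.d.\ standard Gaussians given $Q$. Since $\sqrt2\re q$ is uniform on the sphere, $\sum_i|q_i|\ge c\sqrt N$ with probability at least $1-e^{-cN}$. Choose
\begin{equation*}
\varepsilon_i=\operatorname{sign}(\xi_i)/\sqrt N,\qquad u=U^T\varepsilon/\|U^T\varepsilon\| .
\end{equation*}

Given $\varepsilon$, the matrix $(I-\varepsilon\varepsilon^T)U$ is independent of $U^T\varepsilon$. Let $g_0$ be a further independent standard Gaussian. Then $g=(I-\varepsilon\varepsilon^T)Uu+g_0\varepsilon$ is a standard Gaussian vector independent of $(Q,W,b)$, and $Uu=g+t\varepsilon$ with $t=\|U^T\varepsilon\|-g_0$. With probability at least $1-C/d$ we have $t\ge\sqrt d/2$. Now
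\begin{equation*}
\re B_{11}=\frac1{\sqrt2}\sum_i|q_i|\,\xi_i\,\ind[b_i+g_i+t\varepsilon_i>0],
\end{equation*}
and each summand is nondecreasing in $t$. If $t$ is replaced by $\sqrt d/2$, the summands become independent given $Q$. Their sum then has variance at most one, and mean at least $c\sqrt{d/N}\sum_i|q_i|$. Hence, with probability at least $1-C/d$,
\begin{equation}\label{eq:spike}
\re B_{11}\ge c\sqrt d .
\end{equation}

Write $B=B_0+R$, where $B_0$ keeps the first column of $B$ and is zero elsewhere. Fix a unit vector $z\in\mathbb C^K$ and condition on $(Q,b,U)$. The quantity $\sup_{u'\in\R^d}|z^*V^*D(u')Y_{\cdot1}|$ is a $1$-Lipschitz function of $Y_{\cdot1}$. The gates range over a class of VC dimension at most $d+2$, so its mean is at most $C\sqrt d$ by Dudley's inequality. Gaussian concentration and a net of $5^{2K}$ vectors $z$ give, with probability at least $1-e^{-d}$,
\begin{equation}\label{eq:column}
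\|B_0\|\le C\sqrt d .
\end{equation}
The other columns of $Y$ are independent of $V^*D(u)$, which is a contraction of rank at most $K$. So for every $\tau>0$, with probability at least $1-2e^{-c\tau^2}$,
\begin{equation}\label{eq:rest}
\|R\|\le C\sqrt K+\tau .
\end{equation}

Since $B_0^2=B_{11}B_0$, the resolvent of $B_0$ is
\begin{equation*}
(\nu I-B_0)^{-1}=\frac1\nu\Bigl(I+\frac{B_0}{\nu-B_{11}}\Bigr).
\end{equation*}
By \eqref{eq:spike} and \eqref{eq:column}, its norm on the circle $|\nu-B_{11}|=\frac12\re B_{11}$ is at most $C_2/\sqrt d$, where $C_2$ does not depend on $C_0$. Take $\tau=\sqrt d/(3C_2)$ and $C_0$ large, so that \eqref{eq:rest} gives $\|R\|<\sqrt d/C_2$. Then no eigenvalue of $B_0+sR$ meets the circle for $s\in[0,1]$. As $B_0$ has an eigenvalue inside the circle, so does $B$. Its real part is at least $\frac12\re B_{11}\ge c\sqrt d$.
\end{pf}

\end{document}
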